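\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\subf}{\subseteq_{f}}
\newcommand{\leg}[2]{\mbox{$(#1\Rightarrow#2)$}}

\begin{document}

\title{Antitonic Representations of Deductive Inference Operations:
A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaluzhny and Lehmann proved that, over a compact logic with implication, an
operation $\cC$ has the form $\cC(X)=\Cn(X\cup\cS(X))$ with $\cS$ antitonic
exactly when it is supraclassical, left-absorbing, deductive and compact.
They also gave right-absorbing and cumulative versions of this
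characterization. We prove all three versions, under the original hypotheses,
without the distributive laws for theories used in the original proof. The
largest saving is in the cumulative version. When its three equivalent
conditions are taken in the opposite cyclic order, two of the three steps
become immediate, and the auxiliary theorem on which the original argument
rests is no longer needed. One short lemma remains. The same lemma shows that
cumulativity passes from a supraclassical, left-absorbing, deductive finitary
operation to its canonical extension.
\end{abstract}

\section{Introduction}

A default reasoner who is given a set $X$ of facts adds to it a set $\cS(X)$
of assumptions and accepts whatever follows logically from the two. The Closed
World Assumption~\cite{Reiter} works in this way, and there the assumptions
can only shrink as the facts grow: $\cS$ is \emph{antitonic}. Kaluzhny and
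Lehmann~\cite{KL} determined which inference operations can be described by an
antitonic $\cS$. Their characterization has a basic, a right-absorbing and a
cumulative version (Theorems 1, 2 and 4 of~\cite{KL}). These are
Theorems~\ref{th:basic}, \ref{th:ra} and~\ref{th:cum} below, with hypotheses
and conclusions unchanged. The cumulative version is close to Freund's work on
supracompact operations~\cite{Freund}.

Each version asserts that three conditions are equivalent: (1) some suitable
$\cS$ represents the operation, (2) a specific intersection represents it,
(3) it satisfies certain axioms. The only earlier proof we know is that
of~\cite{KL}, which follows the order
$1\Rightarrow3\Rightarrow2\Rightarrow1$. In the basic version it invokes a
distributive law for arbitrary intersections of theories, taken from Freund
and Lehmann~\cite[Lemma A.3]{FL}. In the cumulative version every step takes
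work. The first constructs an auxiliary set of conditional formulas. The other
two rest on a separate theorem, which identifies two intersections
\cite[Theorem 3]{KL} and is proved with a second distributive law.

We follow the order $1\Rightarrow2\Rightarrow3\Rightarrow1$. In all three
versions, the first two steps are then plain inclusions that use no
connective. In the basic version, the last step comes down to writing one
formula. This is the mechanism behind the first distributive law, so the gain
here is a direct and self-contained form of an argument that was already
short. In the cumulative version, the structure of the proof changes: the
separate theorem, the second distributive law and the construction in the
first step are all replaced by Lemma~\ref{le:trace}. The idea of that lemma is
not new. It is used, for finite sets and for the purpose of extending finitary
operations, in \cite[Lemma 4.7]{FL} and \cite[Theorem 8]{KL}. Our observation
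is that, once the order is reversed, it is all that the cumulative version
requires. No result is quoted without proof in the arguments below.

The setting is that of~\cite{KL}. We fix a set $\cL$ of formulas and an
operation $\Cn$ on its subsets that is inclusive, monotonic, idempotent and
compact. A \emph{theory} is a set closed under $\Cn$; intersections of
theories are theories. Commas in arguments denote unions, and $A\subf X$ means
that $A$ is a finite subset of $X$. We assume that $\cL$ \emph{has
implication}: for all formulas $a,b$ there is a formula $a\to b$ which, for
every $X$, lies in $\Cn(X)$ exactly when $b\in\Cn(X,a)$. For a finite set
$A=\{a_1,\dots,a_n\}$, listed in any order, let $A\to x$ be the formula
$a_1\to(\cdots\to(a_n\to x)\cdots)$, which is $x$ if $A$ is empty. Using the
assumption $n$ times gives
\begin{equation}\label{eq:ded}
A\to x\in\Cn(X)\iff x\in\Cn(X,A).
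\end{equation}
In particular, $A\to x$ follows from $x$, and $x$ follows from $A$ and
$A\to x$.

\section{Infinitary operations}

An \emph{operation} is a map $\cC:2^{\cL}\to2^{\cL}$. We use the terminology
of~\cite{KL}. Each condition below is required for all $X,Y\subseteq\cL$.
\[
\begin{array}{ll}
\text{supraclassical:} & \Cn(X)\subseteq\cC(X)\\
\text{left-absorbing:} & \Cn(\cC(X))=\cC(X)\\
\text{right-absorbing:} & \Cn(X)=\Cn(Y)\ \Rightarrow\ \cC(X)=\cC(Y)\\
\text{deductive:} & Y\subseteq X\ \Rightarrow\ \cC(X)\subseteq\Cn(X,\cC(Y))\\
\text{cumulative:} & Y\subseteq\Cn(\cC(X))\ \Rightarrow\
   \Cn(\cC(X,Y))=\Cn(\cC(X))\\
\text{antitonic:} & Y\subseteq X\ \Rightarrow\ \cC(X)\subseteq\cC(Y)
\end{array}
\]
An operation is \emph{compact} if, whenever $x\in\cC(X)$, there is $A\subf X$
such that $x\in\cC(Y)$ for all $Y$ with $A\subseteq Y\subseteq X$. It is
\emph{supracompact} if the same holds with $A\subseteq Y\subseteq\cC(X)$. We
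say that $\cS$ \emph{represents} $\cC$ if $\cC(X)=\Cn(X,\cS(X))$ for all $X$.

Supraclassicality and left absorption together say that \emph{each $\cC(X)$ is
a theory including $X$}. Every condition in
Theorems~\ref{th:basic}--\ref{th:cum} implies this, so we take it for granted
from now on. Put
\[
\cI(X)=\bigcap_{Y\subseteq X}\cC(Y).
\]
The operation $\cI$ is antitonic, its values are theories, and
\begin{equation}\label{eq:chain}
\cI(\cC(X))\subseteq\cI(\Cn(X))\subseteq\cI(X)\subseteq\cC(X).
\end{equation}
A representation can always be \emph{enlarged}: if $\cS$ represents $\cC$ and
$\cS(X)\subseteq\cS'(X)\subseteq\cC(X)$ for all $X$, then $\cS'$ represents
$\cC$.

\begin{theorem}\label{th:basic}
For any operation $\cC$, these conditions are equivalent:
\begin{enumerate}
\item some antitonic $\cS$ represents $\cC$;
\item $\cC(X)=\Cn\bigl(X,\bigcap_{Y\subseteq X}\cC(Y)\bigr)$ for all $X$;
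\item $\cC$ is supraclassical, left-absorbing, deductive and compact.
\end{enumerate}
\end{theorem}

\begin{proof}
\leg12 If $Y\subseteq X$, then $\cS(X)\subseteq\cS(Y)\subseteq\cC(Y)$. Hence
\begin{equation}\label{eq:largest}
\cS(X)\subseteq\cI(X),
\end{equation}
and we may enlarge $\cS$ to $\cI$.

\leg23 For $Y\subseteq X$ we have $\cI(X)\subseteq\cC(Y)$, which gives
deductivity. If $x\in\cC(X)$, then $x\in\Cn(A,\cI(X))$ for some $A\subf X$.
For $A\subseteq Y\subseteq X$, the theory $\cC(Y)$ includes $A$ and $\cI(X)$,
so it contains $x$.

\leg31 Let $x\in\cC(X)$, and let $A\subf X$ be given by the compactness of
$\cC$. For every $Y\subseteq X$, deductivity gives
\[
x\in\cC(A,Y)\subseteq\Cn(A,Y,\cC(Y))=\Cn(A,\cC(Y)),
\]
so $A\to x\in\cC(Y)$. Thus $A\to x\in\cI(X)$, and $x\in\Cn(X,\cI(X))$.
Together with~\eqref{eq:chain}, this shows that $\cI$ represents $\cC$.
\end{proof}

Inclusion~\eqref{eq:largest} is Lemma 2 of~\cite{KL}, where it is a remark
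made after the theorem. Here it supplies the step $1\Rightarrow2$ in all three
versions.

For the right-absorbing version we use Freund's \emph{trace}~\cite{Freund},
\[
\cT(X)=\cI(\Cn(X))=\bigcap_{Y\subseteq\Cn(X)}\cC(Y).
\]
By its form, $\cT$ is antitonic and right-absorbing.

\begin{theorem}\label{th:ra}
For any operation $\cC$, these conditions are equivalent:
\begin{enumerate}
\item some antitonic, right-absorbing $\cS$ represents $\cC$;
\item $\cC(X)=\Cn\bigl(X,\bigcap_{Y\subseteq\Cn(X)}\cC(Y)\bigr)$ for all $X$;
\item $\cC$ is supraclassical, left-absorbing, right-absorbing, deductive and
compact.
\end{enumerate}
\end{theorem}

\begin{proof}
\leg12 By~\eqref{eq:largest}, $\cS(X)=\cS(\Cn(X))\subseteq\cT(X)$. Enlarge
$\cS$ to $\cT$.

\leg23 The right-hand side depends only on $\Cn(X)$, so $\cC$ is
right-absorbing. Since $\cT$ is antitonic, Theorem~\ref{th:basic} gives the
rest.

\leg31 As in~\cite{KL}, apply Theorem~\ref{th:basic} at $\Cn(X)$ to get
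$\cC(X)=\cC(\Cn(X))=\Cn(X,\cT(X))$.
\end{proof}

We turn to cumulative operations. Since each $\cC(X)$ is a theory including
$X$, cumulativity of $\cC$ has a familiar symmetric form (see \cite{Makinson}
and \cite[Theorem 4.1]{FL}):
\begin{equation}\label{eq:rec}
X\subseteq\cC(Y)\ \text{ and }\ Y\subseteq\cC(X)
\quad\Longrightarrow\quad\cC(X)=\cC(Y).
\end{equation}
Indeed, cumulativity makes both sides equal to $\cC(X,Y)$. Conversely, if
$Y\subseteq\cC(X)$, then~\eqref{eq:rec} applies to $X$ and $X\cup Y$. Note
that~\eqref{eq:rec} implies right absorption, since its hypotheses hold when
$\Cn(X)=\Cn(Y)$.

\begin{lemma}\label{le:trace}
If $\cC$ is supraclassical, left-absorbing and cumulative, then its trace
$\cT$ is cumulative.
\end{lemma}

\begin{proof}
Let $Y$ be a subset of the theory $\cT(X)$. As $\cT$ is antitonic, it suffices
to show $\cT(X)\subseteq\cT(X,Y)$, that is, $\cT(X)\subseteq\cC(Z)$ for every
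$Z\subseteq\Cn(X,Y)$. For each $z\in Z$ choose $A_z\subf Y$ with
$z\in\Cn(X,A_z)$, and put
\[
W=\{A_z\to z: z\in Z\}.
\]
By~\eqref{eq:ded}, $W\subseteq\Cn(X)$, so $Y\subseteq\cT(X)\subseteq\cC(W)$.
The theory $\cC(W)$ includes $Y$ and $W$, hence $Z$. Also
$W\subseteq\Cn(Z)\subseteq\cC(Z)$. By~\eqref{eq:rec},
$\cC(Z)=\cC(W)\supseteq\cT(X)$.
\end{proof}

\begin{theorem}\label{th:cum}
For any operation $\cC$, these conditions are equivalent:
\begin{enumerate}
\item some antitonic, right-absorbing, cumulative $\cS$ represents $\cC$;
\item $\cC(X)=\Cn\bigl(X,\bigcap_{Y\subseteq\cC(X)}\cC(Y)\bigr)$ for all $X$;
\item $\cC$ is supraclassical, left-absorbing, deductive, cumulative and
compact.
\end{enumerate}
\end{theorem}

\begin{proof}
\leg12 Use in turn the cumulativity of $\cS$ with $Y=\cS(X)$, its right
absorption, and~\eqref{eq:largest} at $\cC(X)$:
\[
\cS(X)\subseteq\Cn\bigl(\cS(X,\cS(X))\bigr)
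=\Cn\bigl(\cS(\cC(X))\bigr)\subseteq\cI(\cC(X)).
\]
Now enlarge $\cS(X)$ to $\cI(\cC(X))$.

\leg23 By~\eqref{eq:chain} we may enlarge $\cI(\cC(X))$ to $\cI(X)$, so
Theorem~\ref{th:basic} gives everything but cumulativity. If
$X\subseteq\cC(Y)$ and $Y\subseteq\cC(X)$, the theory $\cC(Y)$ includes $X$
and $\cI(\cC(X))$, hence $\cC(X)$. By symmetry, \eqref{eq:rec} holds.

\leg31 By~\eqref{eq:rec}, $\cC$ is right-absorbing. So $\cT$ represents $\cC$
by Theorem~\ref{th:ra}, and $\cT$ is cumulative by Lemma~\ref{le:trace}.
\end{proof}

This completes the proof of the characterization. The reason the order matters
is now visible. The step $2\Rightarrow1$ in~\cite{KL} must show that
$X\mapsto\cI(\cC(X))$ is antitonic, which is not apparent because $\cC$ need
not be monotonic. We reach condition 1 only through the trace, for which
antitonicity is automatic. Corollary 1 of~\cite{KL} follows as it does there.

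\begin{corollary}
For supraclassical, left-absorbing, deductive, cumulative operations,
compactness and supracompactness are equivalent.
\end{corollary}

\begin{proof}
Supracompactness implies compactness since $X\subseteq\cC(X)$. If $\cC$ is
compact and $x\in\cC(X)$, Theorem~\ref{th:cum} gives $A\subf X$ with
$x\in\Cn(A,\cI(\cC(X)))$. This set is included in $\cC(Y)$ whenever
$A\subseteq Y\subseteq\cC(X)$.
\end{proof}

\section{Finitary operations and co-compactness}

The same two arguments give the extension results, Theorems 6, 7 and 8
of~\cite{KL}. The extensions we construct are the ones defined there.

A \emph{finitary operation} $\cF$ is defined on finite sets only, and its
properties are defined as above, with finite arguments. An operation $\cC$ is
\emph{strongly co-compact} if $\bigcap_{B\subf X}\cC(B)\subseteq\cC(X)$ for
all $X$. It is \emph{co-compact} if
$\bigcap_{B\subf\Cn(X)}\cC(B)\subseteq\cC(X)$ for all $X$.

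\begin{theorem}
Suppose the finitary operation $\cF$ is supraclassical, left-absorbing and
deductive, and consider its supraclassical, left-absorbing, deductive, compact
extensions to $2^{\cL}$.
\begin{enumerate}
\item[(a)] Exactly one of them is strongly co-compact.
\item[(b)] If $\cF$ is right-absorbing, exactly one of them, the
\emph{canonical} extension, is right-absorbing and co-compact.
\item[(c)] If $\cF$ is cumulative, then it is right-absorbing and its
canonical extension is cumulative.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X^*$ be $X$ in (a) and $\Cn(X)$ in (b) and (c). Put
\[
\cS(X)=\bigcap_{B\subf X^*}\cF(B),\qquad \cC(X)=\Cn(X,\cS(X)).
\]
Then $\cC$ satisfies condition 3 of Theorem~\ref{th:basic} in (a), and of
Theorem~\ref{th:ra} in (b). Let $A$ be finite. Since $\cS(A)\subseteq\cF(A)$,
we have $\cC(A)\subseteq\cF(A)$. Conversely, if $x\in\cF(A)$ and
$B\subf A^*$, then $x\in\cF(A)=\cF(A,B)\subseteq\Cn(A,\cF(B))$. Hence
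$A\to x\in\cS(A)$ and $x\in\cC(A)$. So $\cC$ extends $\cF$, and the required
co-compactness is the inclusion $\cS(X)\subseteq\cC(X)$.

Let $\cC'$ be any extension with the stated properties. For $Y\subseteq X^*$
we have $Y^*\subseteq X^*$, so $\cS(X)\subseteq\cS(Y)\subseteq\cC'(Y)$ by the
relevant form of co-compactness. Therefore
$\bigcap_{Y\subseteq X^*}\cC'(Y)=\cS(X)$, the other inclusion coming from
finite $Y$. Condition 2 of Theorem~\ref{th:basic} or~\ref{th:ra} now gives
$\cC'=\cC$.

In (c), $\cF$ satisfies~\eqref{eq:rec} on finite sets, by the same argument as
before, and so is right-absorbing. The proof of Lemma~\ref{le:trace} evaluates
the given operation only at $Z$ and $W$, and $W$ is finite when $Z$ is. Read
with $\cF$ for $\cC$, $\cS$ for $\cT$ and $Z$ finite, it shows that $\cS$ is
cumulative. By Theorem~\ref{th:cum}, so is $\cC$.
\end{proof}

\section{Conclusion and acknowledgments}

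The proof of the three characterizations uses the implication connective in
two places: the formula $A\to x$ in Theorem~\ref{th:basic} and the set $W$ in
Lemma~\ref{le:trace}. Both serve only the step $3\Rightarrow1$. Consequently,
in each version, $1\Rightarrow2\Rightarrow3$ holds over any compact
consequence operation, with or without implication. In particular, an
operation with an antitonic, right-absorbing, cumulative representation is
cumulative in that generality, whereas the proof in~\cite{KL} uses the
connective for this.

The statements of the four theorems and of the corollary are due to Kaluzhny
and Lehmann, and the trace is due to Freund. The device of replacing $Z$ by a
set of conditional formulas comes from \cite{FL} and~\cite{KL}. What we have
added is the shorter route to these results.

\end{document}
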